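# The Dependencies Forced by a Minimal I-map of a Positive Distribution Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A directed acyclic graph that is a minimal I-map of a strictly positive distribution forces certain conditional dependencies. We prove that no algorithm finds all of them. For variables with finite domains of unrestricted size, it is undecidable, and in fact $\Pi^0_1$-complete, whether a given graph forces a given conditional dependency between two sets of variables. This remains true if the graph is known to be the unique sparsest I-map, up to equivalence. For such distributions, conditional dependence therefore has no effective graphical criterion or axiomatization that is both sound and complete.

**Keywords:** probabilistic network, conditional dependence, minimal I-map, undecidability.

## 1 Introduction

The missing arcs of a probabilistic network imply independencies, and d-separation finds every one of them [7, 12]. If no arc is superfluous, the arcs that are present imply dependencies. Unless faithfulness is assumed, however, sets that are not d-separated may still be independent. It is then natural to ask which dependencies are certain.

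Bouckaert [3] raised this problem for minimal I-maps of positive distributions. He gave sound axioms for dependence and a sound graphical criterion, called coupling, and asked for a criterion that reads more. Later work gave criteria that are complete relative to a list of axioms [4, 13, 14, 15]. Faller and Janzing [6] use such results to recognize redundant tests in structure learning. They distinguish statements that follow by the graphoid axioms from statements that follow for all distributions, and observe that the second notion is hard to use.

It is in the second sense that d-separation is complete. We show that dependence has no counterpart of d-separation in this sense. For positive distributions on finite domains of unrestricted size, it is undecidable whether a minimal I-map forces a given dependency.

The closest results that we know of concern implication between independencies. Li [9] and Kühne and Yashfe [8] proved that problem undecidable, and Li [10] showed that two networks suffice. These reductions rest on functional dependencies, which cannot hold between nonconstant variables of a positive distribution. Drton et al. [5] study one Gaussian network with one additional independency between two nodes, a problem of finite-dimensional real algebra. In our problem there is one network and one statement, and the only possible consequence of that statement which matters is the disappearance of an arc. Our proof lets the cancellation of one arc propagate through the network like the run of a machine with two stacks.

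Section 2 fixes the notation. Section 3 states the results, and Section 4 describes the construction. The longer proofs are in the appendix.

## 2 Conditional independence

All variables have finite domains, whose sizes are not fixed in advance. A distribution $P$ is *positive* if every combination of values has positive probability. As in [3], for disjoint sets $X,Y,Z$ we write $I(X,Z,Y)$ if $X$ and $Y$ are independent given $Z$, and $D(X,Z,Y)$ if they are not.

A directed acyclic graph (DAG) is an *I-map* of $P$ if each of its d-separations is an independency of $P$. Equivalently, $P=\prod_x P(x\mid\pi_x)$, where $\pi_x$ is the parent set of $x$ [12]. Two DAGs are *equivalent* if they have the same d-separations.

**Definition 2.1** *An I-map $G$ of $P$ is* **minimal** *if deleting any arc gives a DAG that is not an I-map of $P$. It is the* **unique sparsest** *I-map if every I-map of $P$ with at most as many arcs is equivalent to $G$.*

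The second property implies the first. It is the condition under which the sparsest permutation method identifies a network [16].

Suppose that some variables are called *left* and the others *right*. For positive functions we write $F\approx F'$ if $F/F'$ is a function of the left variables times a function of the right variables. With $X$ left and $Y$ right, $I(X,Z,Y)$ says that $P(X,Y,Z)\approx1$ for each fixed value of $Z$. The relation $\approx$ is preserved when variables are fixed, or renamed within their side. If $F\approx1$, the quotient of $F$ at two values of a variable does not depend on the variables of the other side.

We also use the standard interaction expansion [2]. Choose a reference value $0$ in each domain. Every positive function has a unique expansion
$$\log F=\sum_S\lambda_S(F),$$
where $\lambda_S(F)$ depends only on the variables in $S$ and vanishes when one of them is $0$. The term $\lambda_S(F)$ is zero unless $F$ depends on every variable in $S$. Call $S$ *mixed* if it meets both sides. Then $F\approx1$ if and only if $\lambda_S(F)=0$ for every mixed $S$.

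## 3 Conditional dependencies

**Definition 3.1** *A DAG $G$* **forces** *$D(X,Z,Y)$ if this statement holds in every positive distribution of which $G$ is a minimal I-map.*

For example, the graph $y\to x$ forces $D(x,\emptyset,y)$. If a common child $z$ is added, the new graph does not force $D(x,z,y)$. To see this, let the variables be *spins*, that is, variables with values $\pm1$. For $x$ left, $y$ right and either value of $z$,
$$P(z\mid x,y)=\frac{e^{z\mu(x\pm y)}}{2\cosh(\mu(x\pm y))}\approx e^{\mp\theta xy},\qquad \theta=\tfrac12\log\cosh2\mu. \tag{1}$$
So the table of $z$ can cancel any factor $e^{\theta xy}$ or $e^{-\theta xy}$ in the table of $x$. Our main theorem says that a cancellation can also require an arbitrary computation.

**Theorem 3.1** *From a Turing machine $T$ one can compute a DAG $G$, disjoint sets of nodes $X,Y,Z$, and nodes $x_0\in X$, $y_0\in Y$ with $\pi_{x_0}=\{y_0\}$ and $\pi_{y_0}=\emptyset$, such that the following hold.*

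- *If $T$ does not halt on the empty tape, then every positive distribution that has $G$ as an I-map and satisfies $I(X,Z,Y)$ also satisfies $I(x_0,\emptyset,y_0)$.*
- *If $T$ halts on the empty tape, then some positive distribution satisfies $I(X,Z,Y)$ and has $G$ as its unique sparsest I-map.*

The proof is given in Section 4.

**Theorem 3.2** *Deciding whether a given DAG forces a given dependency statement is $\Pi^0_1$-complete, and hence undecidable. The same holds if "a minimal" is replaced by "the unique sparsest" in Definition 3.1.*

**Proof:** In the first case of Theorem 3.1, $I(X,Z,Y)$ makes the arc $y_0\to x_0$ superfluous. So $G$ forces $D(X,Z,Y)$ in both senses. In the second case it does so in neither sense. This proves hardness.

For fixed domain sizes, the existence of a counterexample is a first-order sentence about the real numbers, which is decidable [17]. Trying all domain sizes enumerates the statements that are not forced. □

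**Corollary 3.1** *Every effective criterion or axiom system that yields only forced dependencies misses infinitely many forced dependencies. Moreover, no computable function of the number of nodes bounds the domain sizes needed to refute a dependency that is not forced.*

**Proof:** A $\Pi^0_1$-complete set is not recursively enumerable, even after finitely many elements are removed. A computable bound would give a decision procedure by [17]. □

In particular, the closure $M_{D,\theta}$ of [3], which is sound and computable, omits forced dependencies for some DAGs.

## 4 Networks that simulate machines

We first put computations in a suitable form.

**Definition 4.1** *A* **stack machine** *has disjoint finite sets of left and right symbols, which contain the* **bottoms** *$x_0$ and $y_0$ respectively. Every other symbol $v$ has*

- *a set $B(v)$ of* **bases**, *which are symbols of its own side other than $v$;*
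- *disjoint sets $C^+(v)$ and $C^-(v)$ of* **partners**, *which are symbols of the other side.*

*We put $C(v)=C^+(v)\cup C^-(v)$ and call $S(v)=\{v\}\cup B(v)\cup C(v)$ the* **scope** *of $v$.*

The machine has a left and a right stack, which initially contain only the bottoms. There are two kinds of *moves*.

- The symbol $v$ may be pushed if the top of its own stack is in $B(v)$ and the other top is in $C^+(v)$.
- The symbol $v$ may be popped if it is on top and the other top is in $C^-(v)$.

A *run* is a sequence of moves from the initial stacks. A pair of a left and a right symbol is *final* if no move is possible when these symbols are on top.

**Definition 4.2** *A stack machine is* **regular** *if the following hold.*

- *(R1) Each pair of a left and a right symbol lies in the scopes of at most two symbols, and $\{x_0,y_0\}$ lies in the scope of exactly one.*
- *(R2) For $b\in B(v)$, $c\in C(v)$ and $c^\pm\in C^\pm(v)$, none of the sets $\{b,v,c\}$, $\{b,c^+,c^-\}$, $\{v,c^+,c^-\}$ lies in the scope of a symbol other than $v$.*

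**Lemma 4.1** *From a Turing machine $T$ one can compute a regular stack machine with the following properties. If $T$ halts on the empty tape, some nonempty run reaches a final pair. Otherwise there is an infinite run in which the height of some stack is unbounded.*

We now turn a stack machine $M$ into a DAG $G_M$. Every symbol is a node. Each right symbol $v\ne y_0$ also has a node $e_v$, called its *register*. The registers and the left symbols other than $x_0$ are called *inverted nodes*. Each inverted node has a set $A$ of left inputs and a set $A'$ of right inputs:
$$A_v=B(v),\quad A'_v=C(v)\quad\text{for a left symbol }v;$$
$$A_{e_v}=C(v),\quad A'_{e_v}=\{v\}\cup B(v)\quad\text{for a register }e_v.$$
Table 1 lists all nodes with their parents. In it, $O$ is the set of all nodes $o_v$.

| Group | Node | Parents | Member of |
|---|---|---|---|
| bottoms | $y_0$ | none | $Y$ |
| | $x_0$ | $y_0$ | $X$ |
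| each inverted node $v$ | $g_v,\ h_v$ | none | (hidden) |
| | $v$ | $g_v,\ h_v$ | $X$ |
| | $s_v$ | $A_v,\ g_v$ | $Z$ |
| | $t_v$ | $A_v,\ v,\ A'_v,\ O$ | $Y$ |
| | $u_v$ | $h_v,\ s_v,\ t_v,\ O$ | $Z$ |
| each right symbol $v\ne y_0$ | $g_v$ | none | (hidden) |
| | $v$ | $g_v,\ e_v$ | $Y$ |
| | $o_v$ | $B(v),\ g_v$ | $Z$ |
| each final pair $(a,b)$ | $z_{ab}$ | $a,\ b,\ O$ | $Z$ |

Table 1: The graph $G_M$ and the sets $X$, $Y$, $Z$. Hidden nodes belong to none of the three sets.

The graph is acyclic, since all arcs respect the following order: hidden nodes; $y_0$; $X$; the other right symbols; $O$; the nodes $s_v,t_v$; the nodes $u_v,z_{ab}$.

The idea is as follows. Under $I(X,Z,Y)$, an interaction between $x_0$ and $y_0$ must be cancelled, and only the part of the network that belongs to the first move can cancel it. Because its tables are normalized, that part then creates an interaction between the next two top symbols. This continues until a final pair is reached, where (1) can absorb the interaction.

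The nodes $s_v$ and $o_v$ replace arcs from $B(v)$ to $v$, which would form cycles. The nodes $t_v$ and $u_v$ make a conditional distribution of $v$ enter the joint distribution with exponent $-1$. This allows the two stacks to be compared exactly.

**Lemma 4.2** *Let $M$ be regular and have an infinite run in which the height of some stack is unbounded. Then every positive distribution that has $G_M$ as an I-map and satisfies $I(X,Z,Y)$ also satisfies $I(x_0,\emptyset,y_0)$.*

**Lemma 4.3** *If a nonempty run of $M$ reaches a final pair, then some positive distribution has $G_M$ as an I-map and satisfies $I(X,Z,Y)$ and $D(x_0,\emptyset,y_0)$.*

It remains to make all other arcs indispensable. Let $r$ be the number of arcs of $G_M$. To each node other than $x_0$ that has parents, give $2r+2$ new parents that have no other neighbours. Call the result $G$.

**Lemma 4.4** *Under the hypothesis of Lemma 4.3, some positive distribution satisfies $I(X,Z,Y)$ and has $G$ as its unique sparsest I-map.*

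The four lemmas are proved in the appendix.

**Proof of Theorem 3.1:** Take $M$ from Lemma 4.1 and form $G$. If a positive distribution has $G$ as an I-map, summing out the new nodes gives a positive distribution with I-map $G_M$. The first assertion therefore follows from Lemma 4.2. The second is Lemma 4.4. □

## 5 Conclusions

For positive distributions on finite domains, a minimal I-map divides all triples $(X,Z,Y)$ into certain independencies, certain dependencies, and triples behind which an independency may or may not be hidden. The first class is given by d-separation. We have shown that the boundary between the other two classes is not computable, even when sparsity identifies the network up to equivalence.

The proof uses sets $X$ and $Y$ with many variables, variables outside $X\cup Y\cup Z$, and domains of unbounded size. Any effective criterion that is complete for positive distributions has to restrict the graphs, the statements or the domains.

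## Appendix

### Proof of Lemma 4.1

An instruction of a two-counter machine leads from one state to another and acts on counter 1 or 2. It is an increment, a decrement (possible only if the counter is positive), a no-op, a zero test or a positive test. The machine is *deterministic* if any two instructions leaving the same state are the two tests of one counter. It is *reversible* if the same holds for instructions entering the same state.

We use Morita's universality theorem [11] in the following form. From $T$ one can compute a deterministic reversible two-counter machine and a configuration $(q,m_1,m_2)$ whose run is finite if and only if $T$ halts on the empty tape.

*Normal form.* We make three changes. Each preserves determinism, reversibility, and whether the run is finite.

First, split $q$ into $q_{\rm in}$, which keeps the entering instructions, and $q_{\rm out}$, which keeps the leaving ones. From $q_{\rm in}$ grow a tree of new instructions. For $i=1$ and then $i=2$, its main branch performs $m_i$ times a positive test and a decrement of counter $i$, followed by a zero test. The complement of each test leads to a leaf. The end $\ell$ of the main branch is reached exactly from the counter values $(m_1,m_2)$, and both counters are then empty.

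Add the mirror image of the tree, with all instructions reversed and increments replacing decrements, so that it ends in $q_{\rm out}$. Identify each leaf other than $\ell$ with its image. Passing through both trees restores the counters. The state $\ell$ is reached only if the original run is periodic. From there, let the machine count up forever on counter 1, by a zero test from $\ell$ to $\ell'$, an increment from $\ell'$ to $\ell''$, and a positive test from $\ell''$ to $\ell'$.

Finally, let a new state $q_0$ lead to the image of $\ell$ by an increment and a decrement of counter 1. Started in $q_0$ with empty counters, the machine arrives at $(q_{\rm out},m_1,m_2)$. No instruction enters $q_0$.

Second, give an instruction on counter $i$ the *slot* $i+3$ if it is a decrement, and $i-1$ otherwise. An instruction with slot $j$ is now preceded by $j$ no-ops, shared with the other instruction leaving its state, if any. It is followed by $7-j$ no-ops, shared with the other instruction entering its target, if any. Each state thus has a *clock* modulo 8, which every instruction advances by one. We regard the no-ops as acting on counter 1 at even clocks and on counter 2 at odd clocks. Then the *active* counter is determined by the parity of the clock. Increments occur only at clocks 0 and 1, and decrements only at clocks 4 and 5.

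Third, let each state record the parities of both counters.

An infinite run of this machine never repeats a configuration, since the machine is reversible and $q_0$ is never entered. So some counter is unbounded along such a run.

*The stack machine.* The left *data symbols* are $x_0,x_1,x_2$, with $B(x_1)=\{x_0,x_2\}$ and $B(x_2)=\{x_1\}$. We call $x_1$ odd and the other two even. The value $n$ of counter 1 is represented by the stack $x_0x_1x_2x_1\cdots$ with $n$ symbols above the bottom. Counter 2 is represented in the same way by right data symbols $y_0,y_1,y_2$.

The other symbols are *controls* $[q,a]$. Here $q$ is a state, and $a$ is a data symbol of the counter that is not active in $q$, with the parity recorded in $q$. The control lies on the side of $a$, has the clock of $q$, and has $a$ as its only base.

Consider an instruction from $q$ to $q'$ and controls $c=[q,a]$, $c'=[q',a']$. Call $a'$ *compatible* with the instruction unless the instruction is a test that $a'$ fails. The partner sets are filled as follows.

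- If $a'$ is compatible, put $c$ in $C^+(c')$ and $c'$ in $C^-(c)$.
- If the instruction is an increment, put $c$ in $C^+(d)$, where $d$ is the data symbol to be pushed. If it is a decrement, put $c$ in $C^-(d)$, where $d$ is the data symbol to be popped. In both cases $d$ is determined by the recorded parity.

For the *start symbol* $c_0=[q_0,y_0]$, also put $x_0$ in $C^+(c_0)$. This is the only partner that is not a control. The first instruction is an increment, so $C^-(c_0)=\{[q_1,x_1]\}$, where $q_1$ is the successor of $q_0$. The clocks show that $C^+(v)$ and $C^-(v)$ are always disjoint.

The stack machine first pushes $c_0$. It then simulates each instruction by moving the data symbol, if there is one, pushing the new control, and popping the old one. If the counter machine stops, the tops are a data symbol and a control. Any move from this pair would begin the simulation of an enabled instruction, so the pair is final. It remains to check regularity.

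*Condition (R1).* A pair of controls can lie only in their own two scopes. The only pair of data symbols of opposite sides that lies in a scope is $\{x_0,y_0\}\subseteq S(c_0)$.

Now take a data symbol $a$ and a control $c=[q,b]$ of the other side. A symbol $w$ with $a,c\in S(w)$ is of one of three kinds.

1. It is a control $[p,a]$ with $c\in C^-(w)$. By reversibility, $p$ is determined by $q$ and $b$. The symbol $a$ has the parity recorded in $q$. If $q=q_0$ there is no such control, and we count here the case $w=c=c_0$, $a=x_0$.
2. It is a control $[q',a]$ with $c\in C^+(w)$. By determinism, $q'$ is determined by $q$ and $a$. The symbol $a$ has the parity recorded in $q'$.
3. It is the data symbol moved by the instruction leaving $q$.

There is at most one symbol of each kind. If the third kind occurs, then $q$ and $q'$ record different parities, so the first two kinds exclude each other.

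*Condition (R2).* Let $w\ne v$, and suppose first that $\{b,v,c\}\subseteq S(w)$. If $w$ is on the side opposite to $v$, then the data symbol $b$ is a partner of $w$. So $w=c_0$, $b=x_0$ and $v=[q_1,x_1]$, but $x_0$ is not a base of this $v$. If $w$ is on the side of $v$, then $v\in B(w)$. So $b$ and $v$ are both data symbols, and hence so is $w$. But no control is a partner of two different data symbols.

Next suppose that $\{a,c^+,c^-\}\subseteq S(w)$, with $a\in\{v\}\cup B(v)$. If $v=c_0$, then $c^+=x_0$ and $c^-=[q_1,x_1]$, and no other scope contains both. Otherwise $c^+$ and $c^-$ are distinct controls, so they are partners of $w$.

The controls that are partners of a control with clock $k$ have clocks $k\pm1$. The clocks of the push and pop partners of a data symbol differ by 4. Hence $v$ and $w$ are either both data symbols, which we have just excluded, or both controls with the same clock. In the latter case $c^+\in C^+(v)\cap C^+(w)$, and $a$ is the base of both. Determinism gives $v=w$, a contradiction. □

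### Proof of Lemma 4.2

Let $P$ be such a distribution. Call the variables in $X$ left and those in $Y$ right. Fix values for all $s_v$, $o_v$ and $z_{ab}$, and omit them from the arguments of the functions below.

*Step 1: one factor for each symbol.* For an inverted node $v$, put
$$Q_v=\sum_{g_v,h_v}P(g_v)P(h_v)P(s_v\mid A_v,g_v)P(v\mid g_v,h_v)P(u_v\mid h_v,s_v,t_v,O),$$
$$W_v=Q_v\,P(t_v\mid A_v,v,A'_v,O).$$
For a right symbol $v\ne y_0$, put
$$R_v=\sum_{g_v}P(g_v)P(o_v\mid B(v),g_v)P(v\mid g_v,e_v).$$
These factors satisfy three constraints of the kind studied in [18], which are immediate from the formulas:

- $\sum_vQ_v$ is a function of $A_v$ times a function of $(t_v,u_v)$;
- $\sum_{u_v}Q_v$ depends only on $A_v$ and $v$;
- $\sum_vR_v$ depends only on $B(v)$.

Write $\Phi_0=P(x_0\mid y_0)$ and $\Phi_{ab}=P(z_{ab}\mid a,b,O)$. By $I(X,Z,Y)$, for every fixed value of the nodes $u_v$,
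$$\Phi_0\prod W_v\prod R_v\prod\Phi_{ab}\approx1. \tag{2}$$

Let $v$ be an inverted node. The variables $t_v$ and $u_v$ occur in (2) only in $W_v$. Comparing (2) at $u_v$ and at $0$ shows that $W_v(t_v,u_v)/W_v(t_v,0)$ is a function $f_v(A_v,v,u_v)$ times a function of $(A'_v,t_v,u_v)$. Comparing (2) at $t_v$ and at $0$ shows that $W_v(t_v,0)/W_v(0,0)$ does not depend on left variables.

From now on we count $u_v$ as a right variable. With $\Psi_v(A_v,v,A'_v)=W_v(0,0)$, we obtain
$$W_v\approx\Psi_v\,f_v. \tag{3}$$
Define
$$\alpha_v(v\mid A_v,u_v)=\frac{Q_v}{\sum_vQ_v}\bigg|_{t_v=0},\qquad 
\beta_v(t_v,u_v\mid A_v,v,A'_v)=\frac{W_v}{\sum_{u_v}Q_v}.$$
Both are positive conditional distributions of the variables before the bar.

By the second constraint, $\beta_v\approx W_v$. Setting $t_v$ and $A'_v$ to $0$ in (3) gives $Q_v|_{t_v=0}\approx f_v$. So $\alpha_v\approx f_v$ by the first constraint, and therefore $\beta_v/\alpha_v\approx\Psi_v$.

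For a left symbol $v\neq x_0$, put $\Phi_v=\Psi_v$. Then
$$\beta_v/\alpha_v\approx\Phi_v. \tag{4}$$

For a right symbol $v\ne y_0$ with register $e=e_v$, put $\gamma_v(v\mid B(v),e)=R_v/\sum_vR_v$. The third constraint gives $\gamma_v\approx R_v$. Set all variables $t$ and $u$ to $0$ in (2). Then $e$ occurs only in $\Psi_eR_v$. So this product is $\approx$ its restriction to $e=0$, which we call $\Phi_v$. Thus
$$\beta_e\gamma_v/\alpha_e\approx\Phi_v. \tag{5}$$

Every $\Phi_v$ is a function of the symbols in $S(v)$, and (2) gives
$$\Phi_0\prod_v\Phi_v\prod\Phi_{ab}\approx1. \tag{6}$$

*Step 2: interactions along the run.* Let $v_i$ be the symbol moved in move $i$, and let $p_i$ be the pair of top symbols after $i$ moves. No $p_i$ is final.

We have $v_i\ne v_{i+1}$. Indeed, two consecutive moves of one symbol $v$ have the same partner. They would therefore be two pushes or two pops, which requires $v\in B(v)$.

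For $i\ge1$, the pair $p_i$ thus lies in $S(v_i)$ and $S(v_{i+1})$. By (R1) it lies in no other scope and differs from $p_0$. The pair $p_0$ lies only in $S(v_1)$. Taking the term $\lambda_{p_i}$ in (6) gives
$$\lambda_{p_0}(\Phi_0)+\lambda_{p_0}(\Phi_{v_1})=0,\qquad
\lambda_{p_i}(\Phi_{v_i})+\lambda_{p_i}(\Phi_{v_{i+1}})=0\quad(i\ge1). \tag{7}$$
By (R2) and (6), we also have $\lambda_S(\Phi_v)=0$ whenever $S$ contains one of the triples listed for $v$ in (R2).

*Step 3: unrolling the run.* Consider the first $n$ moves. Each push creates a *cell*, and the two bottoms are also cells. A pushed cell has a *base cell*, directly below it. It has a *push partner*, the cell on top of the other stack when it is pushed. If it is popped within the $n$ moves, it has a *pop partner* as well. The two partners carry different symbols.

Give each cell its own variable, with the domain and side of its symbol. Write $\xi$ and $\eta$ for the variables of the left and right bottom. Give each pushed cell, with symbol $v$, its own copies of the auxiliary variables in (4) or (5). These are $t_v,u_v$ if $v$ is left, and $e_v,t_{e_v},u_{e_v}$ if $v$ is right.

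For each pushed cell we form an instance of (4) or (5). We substitute its auxiliary copies. We substitute the variables of the cell, its base cell and its partner cells for their symbols. We substitute $0$ for the remaining symbols of $S(v)$.

By Step 2, the only mixed terms that can remain in this instance of $\Phi_v$ belong to pairs. There are two for each move of the cell: the pair on top before the move, and the pair on top after it. When we multiply all instances, these terms cancel according to (7). We obtain
$$P_R/P_L\approx K/\Phi_0(\xi,\eta). \tag{8}$$
Here $P_L$ is the product of all instances of $\alpha$, and $P_R$ is the product of all instances of $\beta$ and $\gamma$. The factor $K=\exp\lambda_{p_n}(\Phi_{v_n})$ is evaluated at the two cells on top after move $n$.

Fix $\xi$ and all right variables. Then $P_L$ is a probability distribution on the other left variables: sum first over the register copies, and then over the left cells in reverse order of creation. Under $P_L$, the cells of the left stack after move $n$ form a Markov chain starting at $\xi$.

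Similarly, fix $\eta$ and all left variables. Then $P_R$ is a distribution on the other right variables: sum first over the copies of $t$ and $u$, and then over the right cells. The cells of the right stack form a Markov chain starting at $\eta$.

We now compare these two conditional distributions, as in the study of compatible conditionals [1]. By (8),
$$\Phi_0(\xi,\eta)\,P_R\,f=K\,P_L\,f',$$
where $f$ is a positive function of the left variables and $f'$ is a positive function of the right variables. Summing over everything except $\xi$ and $\eta$ gives
$$\Phi_0(\xi,\eta)\,F(\xi)=\sum_{\mathbf y}f'(\eta,\mathbf y)\,E_{P_L}[K\mid\xi,\eta,\mathbf y]. \tag{9}$$
Here $F$ is positive, and $\mathbf y$ ranges over the values of the right variables other than $\eta$.

There are only finitely many functions $\alpha_v$, $\gamma_v$ and $K$. So there are constants $\delta>0$ and $H$, independent of $n$, such that all transition probabilities are at least $\delta$ and $\max K/\min K\le H$.

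Suppose that the left stack has $m$ cells above its bottom. Each transition contracts total variation distance by a factor of at most $1-\delta$. Changing $\xi$ therefore changes the distribution of the top cell by at most $(1-\delta)^m$. So it changes each expectation in (9) by a factor of at most $1+H(1-\delta)^m$. Applying (9) at four points yields
$$\frac{\Phi_0(\xi,\eta)\,\Phi_0(\xi',\eta')}{\Phi_0(\xi',\eta)\,\Phi_0(\xi,\eta')}\le\bigl(1+H(1-\delta)^m\bigr)^2
\quad\text{for all }\xi,\xi',\eta,\eta'.$$
The same bound holds with $m$ the height of the right stack. For this, sum the identity $P_Lf'/\Phi_0=P_Rf/K$ instead.

One of the heights is unbounded, so all these cross ratios are at most 1. They come in reciprocal pairs, so they all equal 1. Thus $\Phi_0\approx1$, which is $I(x_0,\emptyset,y_0)$. □

### Proof of Lemma 4.3

On a finite set with $n$ elements, let $N(j\mid i)=\frac12[j=i]+\frac1{2n}$. For a function $f$ on that set, let $f^\sharp=2f-\bar f$, where $\bar f$ is the mean of $f$. Then
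$$\sum_jN(j\mid i)\,f^\sharp(j)=f(i). \tag{10}$$
This identity lets us use noisy copies, and so keep all tables positive. The next lemma shows what an inverted node can do.

**Lemma A1** *Let $\mathcal A=\{\pm1\}^n$, and let $\mathcal B,\mathcal S$ be finite nonempty sets. There are $\varepsilon>0$, finite domains, and positive tables $P(g)$, $P(h)$, $P(s\mid a,g)$, $P(v\mid g,h)$ with the following property. Here $a\in\mathcal A$, and $v=(\sigma,\nu)$ with $\sigma\in\mathcal S$.*

*Let $k(\sigma\mid a,b)$, $b\in\mathcal B$, be any conditional distribution whose entries are within $\varepsilon$ of $1/|\mathcal S|$. Then there are positive tables $P(t\mid a,v,b)$ and $P(u\mid h,s,t)$ such that, for all fixed $s$ and $u$,*
$$P(t\mid a,v,b)\sum_{g,h}P(g)P(h)P(s\mid a,g)P(v\mid g,h)P(u\mid h,s,t)\approx\frac1{k(\sigma\mid a,b)},$$
*where $a,v$ are left and $b,t$ are right.*

**Proof:** Let $\nu=(\nu_i)_{i\in\mathcal B}$ be a vector of spins, and let $\mathcal V$ be the domain of $v$. Let $t$ and $u$ range over $\mathcal B\times\{\pm1\}$.

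*The table of $t$.* We suppress the arguments $a$ and $v$. Put $p(b)=|\mathcal S|\,k(\sigma\mid a,b)$ and $q=p^\sharp$. Both have mean 1 over $\sigma$, and both are close to 1. Let $\rho$ be the minimum of $q(i)$ over all $a,\sigma,i$. For $t=(i,\tau)$, define
$$r_i=\sqrt{1-\rho/q(i)},\qquad w(t)=q(i)(1+\tau\nu_ir_i),\qquad 
P(t\mid a,v,b)=\frac{N(i\mid b)\,w(t)}{2p(b)}.$$
This table is positive, and it is normalized by (10).

We have $1/w(t)=(1-\tau\nu_ir_i)/\rho$. Averaging first over $\nu$ and then over $\sigma$, the mean of $w(t')/w(t)$ over $v$, for $t'=(i',\tau')$, is

- $1$ if $t'=t$;
- $2/\rho-1$ if $i'=i$ and $\tau'=-\tau$, since $q(i)(1+r_i^2)=2q(i)-\rho$;
- $1/\rho$ if $i'\ne i$.

In no case does this mean depend on $a$.

*The intended distribution of $u$.* Put
$$F(u\mid a,v,t)=N(u\mid t)\,w^\sharp(u)/w(t).$$
By (10), this sums to 1 over $u$. By the preceding calculation, its mean $\bar F(u\mid t)$ over $v$ does not depend on $a$.

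Put $\Delta=F-\bar F$. It has mean zero over $v$ and sum zero over $u$. As $\varepsilon\to0$, we have $w\to1$, so $\bar F\to N$ and $\Delta\to0$.

*The hidden nodes.* Regard $\mathcal A$ as a group under coordinatewise multiplication. Let $g$ be uniform on $\mathcal A$, and let $h$ be a uniformly chosen function from $\mathcal A$ to $\mathcal V$. Put
$$P(s\mid a,g)=N(s\mid ag),\qquad P(v\mid g,h)=N(v\mid h(g)),$$
$$P(u\mid h,s,t)=\bar F(u\mid t)+2\sum_{a'\in\mathcal A}\Delta^\sharp\bigl(u\mid a',h(sa'),t\bigr),$$
where $\sharp$ acts on the argument $a$ of $\Delta$. The last table is normalized, and it is positive for small $\varepsilon$.

Fix $a$ and $t$, and generate $g,h,s,v,u$ from these tables. The pair $(s,v)$ is uniform. Given $s$ and $v$, the element $sg$ has distribution $N(\cdot\mid a)$. Given also $g$, the value $h(g)$ has distribution $N(\cdot\mid v)$, and the other values of $h$ are uniform.

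Since $\Delta^\sharp$ has mean zero over $v$, only the summand $a'=sg$ has a nonzero conditional expectation, namely $\frac12\Delta^\sharp(u\mid sg,v,t)$. Averaging over $sg$ and using (10), we find that $u$ has conditional distribution $\bar F+\Delta=F$.

The expression in the lemma therefore equals
$$\frac{F(u\mid a,v,t)\,P(t\mid a,v,b)}{|\mathcal A||\mathcal V|}
=\frac{N(u\mid t)\,N(i\mid b)\;w^\sharp(u)}{2|\mathcal A||\mathcal V|\;p(b)}.$$
For fixed $u$, the factor $w^\sharp(u)$ depends only on $a$ and $v$. So the expression is $\approx1/p(b)\approx1/k$. □

We now prove Lemma 4.3.

*Step 1: spins along the run.* Extend the given run as follows. Just before each move of a right cell, push a new *register cell* on the left stack, and pop it just after that move. Base cells and partners refer to this extended run. The partners of a right cell are now its one or two register cells. The partners of a register cell are the right tops before and after the move that it encloses. Let the extended run have $n$ moves.

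Give each cell $c$ a spin $\sigma_c$. Choose $\kappa>0$ and a number $J_i$ for each move $i$. Let $c$ be a cell with base cell $b$, pushed in move $i$ with partner $c^+$ and popped in move $i'$ with partner $c^-$. Put
$$k_c(\sigma_c\mid\sigma_b,\sigma_{c^+},\sigma_{c^-})=\frac{e^{\sigma_c\omega}}{2\cosh\omega},\qquad
\omega=\kappa\sigma_b+J_i\sigma_{c^+}+J_{i'}\sigma_{c^-}.$$
The last term of $\omega$ is omitted if $c$ is never popped.

An even function of three spins is a constant plus multiples of the three pair products. (For $\log\cosh\omega$ this is the star-triangle relation of the Ising model.) Hence
$$\log k_c=J_i\sigma_c\sigma_{c^+}-d(J_i,J_{i'})\sigma_b\sigma_{c^+}
+J_{i'}\sigma_c\sigma_{c^-}-d(J_{i'},J_i)\sigma_b\sigma_{c^-}+\cdots,$$
where each omitted term involves only one side, and
$$d(J,J')=\tfrac14\sum_{\tau,\tau'=\pm1}\tau\log\cosh(\kappa+J\tau+J'\tau').$$
The function $d$ is smooth, vanishes at the origin, and has linear part $J\tanh\kappa$ there.

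Let $\xi_i,\eta_i$ be the spins on top after $i$ moves. Taking the products over the pushed cells, we get
$$\frac{\prod_{c\text{ right}}k_c}{\prod_{c\text{ left}}k_c}\approx\exp\sum_{i=0}^n\theta_i\xi_i\eta_i, \tag{11}$$
where $\theta_i$ collects the contributions of moves $i$ and $i+1$.

For $0<i<n$, the linear part of $\theta_i$ involves exactly $J_i$ and $J_{i+1}$, each with coefficient $\pm1$ or $\pm\tanh\kappa$. The Jacobian of $(\theta_1,\dots,\theta_{n-1})$ with respect to $(J_2,\dots,J_n)$ at the origin is therefore triangular and invertible. By the implicit function theorem, for every small $J_1$ there are $J_2,\dots,J_n=O(|J_1|)$ with
$$\theta_1=\dots=\theta_{n-1}=0.$$
The first move is a push, so $\theta_0=\pm J_1\tanh\kappa+o(|J_1|)$.

Choose first $\kappa$ and then $J_1\ne0$ small. Then $\theta_0\ne0$, and all $k_c$ are as close to uniform as we wish.

*Step 2: the right symbols.* The node of a symbol stores one spin $\hat\sigma_c$ for each cell $c$ with that symbol. The node $e_v$ stores one spin for each register cell that encloses a move of $v$. Inverted nodes also carry the component $\nu$ of Lemma A1.

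For a right symbol $v\neq y_0$, the nodes $g_v$ and $o_v$ have spins $g_c$ and $o_c$ for each cell $c$ with symbol $v$. The tables of $g_v$, $o_v$ and $v$ are products over these cells. For a cell $c$ with base cell $b$:

- $g_c$ is uniform;
- $o_c$ has distribution $N(\cdot\mid g_c\hat\sigma_b)$;
- $\hat\sigma_c$ has distribution $k_c^\sharp(\cdot\mid g_c,\hat\sigma_{c^+},\hat\sigma_{c^-})$, where $\sharp$ acts on the base argument.

The last table is positive because $k_c$ is close to uniform. By (10), summing out $g_c$ leaves
$$\tfrac12\,k_c(\hat\sigma_c\mid o_c\hat\sigma_b,\hat\sigma_{c^+},\hat\sigma_{c^-}). \tag{12}$$

Define signs $\epsilon_c$, which depend only on $O$, as follows. For a pushed right cell put $\epsilon_c=o_c\epsilon_b$, and give its register cells the same sign. All other cells have sign $+1$.

We identify the spins of Step 1 with $\sigma_c=\epsilon_c\hat\sigma_c$. Since $k_c$ is unchanged when all its arguments are negated, (12) equals $\frac12k_c(\sigma_c\mid\sigma_b,\sigma_{c^+},\sigma_{c^-})$.

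*Step 3: the remaining tables.* Let $v$ be an inverted node, and fix a value of $O$. The base cells of its cells are stored in $A_v$, and their partners are stored in $A'_v$. So the product of the $k_c$ over its cells is a conditional distribution of the spins stored in $v$, given the spins stored in $A_v$ and $A'_v$. It is close to uniform.

Apply Lemma A1 to this product. The value of $O$ affects only the tables of $t_v$ and $u_v$, and these nodes have $O$ among their parents. For each value of $Z$, the group of $v$ thus contributes a factor $\approx\prod_c1/k_c$.

Let $y_0$ be uniform, and let $P(x_0\mid y_0)$ be proportional to $e^{-\theta_0\xi_0\eta_0}$. Let $(a,b)$ be the final pair reached by the run. The parents of $z_{ab}$ determine $\xi_n$ and $\eta_n$, so by (1) we can give it a positive table $\approx e^{-\theta_n\xi_n\eta_n}$. All other nodes $z_{a'b'}$ are uniform.

All tables are positive. For every value of $Z$, their product with the hidden nodes summed out is $\approx$
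$$e^{-\theta_0\xi_0\eta_0}\;\frac{\prod_{c\text{ right}}k_c}{\prod_{c\text{ left}}k_c}\;e^{-\theta_n\xi_n\eta_n},$$
which is $\approx1$ by (11). So $I(X,Z,Y)$ holds. Since $\theta_0\ne0$, we also have $D(x_0,\emptyset,y_0)$. □

### Proof of Lemma 4.4

We use the product construction familiar from [7]. Given several distributions on the same nodes, sample them independently and give each node the tuple of its values. An independency holds in the product if and only if it holds in every factor.

The first factor is the distribution of Lemma 4.3, with the new nodes constant. In each further factor every node is a spin, and all nodes but one are independent and uniform. For each new node $m$ with child $v$, we take

- one factor in which $v$ has distribution $N(\cdot\mid m)$;
- for each other parent $p$ of $v$ in $G$, one factor in which $v$ has distribution $N(\cdot\mid mp)$.

Each factor is positive and has $G$ as an I-map. In each further factor, the nodes of $G_M$ are mutually independent. So the product $P$ is positive, has $G$ as an I-map, and satisfies $I(X,Z,Y)$ and $D(x_0,\emptyset,y_0)$. Moreover, $m$ and $v$ are dependent given any set of other nodes, and $m$ and $p$ are dependent given any set of other nodes that contains $v$.

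Let $H$ be an I-map of $P$ with at most as many arcs as $G$. In $H$, each new node must be adjacent to its child in $G$. This leaves at most $r$ other arcs, which touch at most $2r$ nodes.

Take a node $v$ that was given new parents. Two of them, say $m$ and $m'$, are adjacent in $H$ only to $v$. They are dependent given $v$, so $H$ contains $m\to v\leftarrow m'$. Any other parent $p$ of $v$ in $G$ is dependent on $m$ given all remaining nodes. As $m$ has no parents in $H$ and $v$ is its only child, $p$ must be a parent of $v$ in $H$.

So $H$ contains all arcs of $G$ except possibly $y_0\to x_0$, and at most one arc besides these. Since $x_0$ and $y_0$ are dependent, they cannot both be without parents in $H$. The remaining arc therefore exists and ends in one of them.

Suppose it is $w\to x_0$ with $w\ne y_0$. Then $H$ implies $P(x_0\mid y_0,w)=P(x_0\mid w)$. The node $w$ is not a descendant of $x_0$ in $H$, and hence not in $G$. So $G$ implies $P(x_0\mid y_0,w)=P(x_0\mid y_0)$. By positivity, these two equations make $x_0$ and $y_0$ independent, a contradiction.

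Let $G'$ be $G$ with the arc $y_0\to x_0$ reversed. It is equivalent to $G$, because neither end of this arc has any other parent. The same argument, applied to $G'$, excludes an arc $w\to y_0$ with $w\neq x_0$. Hence $H$ is $G$ or $G'$. □
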